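\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dF}{d_{\mathcal{F},\phi}}
\newcommand{\rate}[1]{O_{a.s.}\left(\sqrt{\frac{\log #1}{#1}}\right)}

\begin{document}
\title{An elementary error analysis of generative adversarial networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hasan and Sang (2023) obtained an almost sure convergence rate for the error of a generative adversarial network (GAN) with an arbitrary monotone measuring function. Their proof combines a VC-dimension bound for deep networks, an entropy bound for VC classes and the Talagrand inequality. We give a short self-contained proof that needs none of these results. A deterministic inequality bounds the error by the discrepancy of the two samples over polyhedra with a fixed number of faces, and one exponential moment computation bounds this discrepancy. Like the original proof, ours uses piecewise linear activation functions. We show by an example that this assumption cannot be dropped, and that Lipschitz activations suffice when the measuring function is H\"older continuous.
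\end{abstract}

\textbf{Keywords:} almost sure convergence, discrepancy, error bound, GAN, half-space, piecewise linear network.

\section{Introduction}

A generative adversarial network (Goodfellow et al.\ 2014) learns a distribution by training a generator against a discriminator. Training has access only to finite samples. It is therefore natural to ask how far the optimal value computed from the samples can be from the optimal value for the underlying distributions.

Let $f_w:\R^{p_0}\to\R$, $w\in\mathcal W$, be the discriminators and $g_\theta:\R^p\to\R^{p_0}$, $\theta\in\Theta$, the generators. The input $Z$ has law $\mu$, the target $X$ has law $\nu$, and $g_\theta^\mu$ is the law of $g_\theta(Z)$. For a monotone increasing measuring function $\phi$, the objective function is
\begin{equation}\label{obj}
\dF(g_\theta^\mu,\nu)=\sup_{w\in\mathcal W}\bigl|\E\phi(1-f_w(g_\theta(Z)))+\E\phi(f_w(X))\bigr|-2\phi(1/2).
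\end{equation}
Let $\hat\mu_m$ and $\hat\nu_n$ be the empirical distributions of the first $m$ and $n$ terms of i.i.d.\ sequences $Z_j\sim\mu$ and $X_i\sim\nu$. Substituting them for $\mu$ and $\nu$ in \eqref{obj} gives the empirical objective function. The error to be bounded is
\[
\mathcal E_{m,n}=\Bigl|\inf_{\theta\in\Theta}\dF(g_\theta^{\hat\mu_m},\hat\nu_n)-\inf_{\theta\in\Theta}\dF(g_\theta^\mu,\nu)\Bigr|.
\]

Several methods have been applied to errors of this kind. Arora et al.\ (2017) discretized the weights, which is elementary but relies on $\phi$ being Lipschitz. Liang (2017), Zhang et al.\ (2018) and Ji, Zhou and Liang (2021) gave bounds for $\phi(x)=x$. Hasan and Sang (2023) allowed every monotone $\phi$, and proved that $\mathcal E_{m,n}$ is almost surely of order $\sqrt{\log m/m}+\sqrt{\log n/n}$. They start from the VC-dimension bound of Bartlett et al.\ (2019), which rests on the theorem of Warren (1968) on sign patterns of real polynomials. They then pass to covering numbers and apply a maximal form of the Talagrand inequality on dyadic blocks. The last step can be replaced by other empirical process tools, such as the entropy integral in the GAN analysis of Huang et al.\ (2022), but the dimension bound for the network is then still needed. Kratsios et al.\ (2026) obtain finiteness of such dimensions for very general architectures from o-minimal geometry.

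Real algebraic geometry enters the dimension bound because the network is regarded as a function of its weights, in which it is piecewise polynomial. We fix the weights and regard the network as a function of its input, in which it is piecewise affine. The proof then has three short steps. Firstly, each set $\{\phi(f_w)>t\}$ is a disjoint union of boundedly many polyhedra, so integration in $t$ bounds the error by a discrepancy over polyhedra. After this step the networks and $\phi$ play no further role. Secondly, linear algebra shows that polyhedra cut a finite set in only polynomially many ways. Thirdly, symmetrization gives a tail bound that is summable in the sample size, so no blocking is needed. Every step is proved in full. The probabilistic tools are the Jensen and Markov inequalities and the Borel--Cantelli lemma.

The ingredients are classical, and our contribution is the observation that they suffice. The linear regions of a network were studied by Mont\'ufar et al.\ (2014), among others. Bounding an integration error by a discrepancy is the idea of the Koksma--Hlawka inequality; see Brandolini et al.\ (2013) for piecewise smooth integrands. The count of half-spaces goes back to Schl\"afli and to Cover (1965), and we prove a crude form of it by the support vector argument (see Vapnik 1995). The symmetrization is that of Vapnik and Chervonenkis (1971), carried out with exponential moments as in the finite class lemma of Massart (2000).

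Section \ref{mains} describes the networks and states the theorem, and Section \ref{proof} contains its complete proof. Section \ref{exten} treats the other errors in the literature and general Lipschitz activations. Section \ref{conc} closes with the limits of the method.

\section{Main results}\label{mains}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $Ph=\int h\,dP$. The discriminator class $\mathcal F$ and the generator class $\mathcal G$ consist of the functions
\begin{align}
f_w(x)&=W_d\,\sigma_{d-1}(W_{d-1}\cdots\sigma_1(W_1x)),\label{F}\\
g_\theta(z)&=\Theta_s\,\rho_{s-1}(\Theta_{s-1}\cdots\rho_1(\Theta_1z)).\label{G}
\end{align}
The matrices have fixed sizes. The parameters $w=(W_i)$ and $\theta=(\Theta_j)$ range over the compact sets $\mathcal W$ and $\Theta$ given by $\|W_i\|\le M_w(i)$ and $\|\Theta_j\|\le M_\theta(j)$. The activation functions $\sigma_i,\rho_j$ are Lipschitz and act coordinatewise. Each such coordinate is a \emph{hidden unit}, and $N$ denotes the total number of hidden units in the two networks. An activation is \emph{piecewise linear} if $\R$ can be partitioned into finitely many intervals, its \emph{pieces}, on each of which it is affine. ReLU is an example with two pieces.

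The two classes of integrands in \eqref{obj} are
\[
\mathcal H=\{\phi(1-f_w\circ g_\theta):\theta\in\Theta,\ w\in\mathcal W\},\qquad
\mathcal F_1=\{\phi(f_w):w\in\mathcal W\}.
\]
We shall prove the following result, Theorem 2.1 of Hasan and Sang (2023).

\begin{theorem}\label{main}
Let the networks \eqref{F} and \eqref{G} have piecewise linear activation functions, and let $\phi:\R\to\R$ be monotone increasing. Suppose that $\nu$ is supported on a compact set $\chi$ and that $\|Z\|\le B_Z$ for a constant $B_Z$. Then
\begin{equation}\label{rate}
\mathcal E_{m,n}=\rate{m}+\rate{n}.
\end{equation}
\end{theorem}

\begin{remark}
These are the hypotheses under which Hasan and Sang prove the theorem. They write the condition on $Z$ as $\|Z\|<\infty$ and introduce the constant $B_Z$ in their Lemma 3.3. Piecewise linearity is not listed in their statement, but is imposed in the proof of their Lemma 3.2. Proposition \ref{counter} below shows that the statement is false without it. The function $\phi$ need not be continuous or strictly increasing. If it is given only on a compact interval containing all its arguments in \eqref{obj}, we extend it by constants.
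\end{remark}

\section{Proof}\label{proof}

The networks are jointly continuous in their weights and inputs, which range over compact sets, and a monotone function on $\R$ is bounded on bounded sets. Hence there is a constant $K>0$ that bounds the absolute value of every function in $\mathcal H$ on $\{\|z\|\le B_Z\}$ and of every function in $\mathcal F_1$ on $\chi$. Put
\[
\Delta_m=\sup_{h\in\mathcal H}|\hat\mu_mh-\mu h|,\qquad
\Delta'_n=\sup_{h\in\mathcal F_1}|\hat\nu_nh-\nu h|.
\]
We begin, as Hasan and Sang do, with the usual reduction to these two quantities.

\begin{lemma}\label{reduce}
$\displaystyle \mathcal E_{m,n}\le\sup_{\theta\in\Theta}\bigl|\dF(g_\theta^{\hat\mu_m},\hat\nu_n)-\dF(g_\theta^\mu,\nu)\bigr|\le\Delta_m+\Delta'_n$.
\end{lemma}

\begin{proof}
For each $(\theta,w)$, passing to the empirical distributions changes the sum of expectations in \eqref{obj} by at most $\Delta_m+\Delta'_n$. Absolute values, suprema and infima preserve such a uniform bound.
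\end{proof}

\subsection{Level sets of $\mathcal H$ and $\mathcal F_1$}

A \emph{half-space} of $\R^q$ is a set $\{\ell>0\}$ or $\{\ell\ge0\}$ with $\ell$ affine. We allow constant $\ell$, so $\emptyset$ and $\R^q$ are half-spaces. Let $\mathcal C_k$ be the family of intersections of $k$ half-spaces, with $\mathcal C_0=\{\R^q\}$. The \emph{discrepancy} of two probability measures $P,Q$ on $\R^q$ is
\[
D_k(P,Q)=\sup_{C\in\mathcal C_k}|P(C)-Q(C)|.
\]

\begin{lemma}\label{level}
Let $f:\R^q\to\R$ be a network with at most $N$ hidden units, whose activations are piecewise linear with at most $r$ pieces. Let $\psi:\R\to\R$ be increasing or decreasing, and put $h=\psi\circ f$. If $|h|\le K$ almost everywhere for both $P$ and $Q$, then
\[
|Ph-Qh|\le 2Kr^N D_{2N+1}(P,Q).
\]
\end{lemma}

\begin{proof}
List the hidden units layer by layer. We claim that $\R^q$ can be partitioned into at most $r^j$ cells from $\mathcal C_{2j}$, on each of which the outputs of the first $j$ units are affine. This is trivial for $j=0$. On a cell of the $j$-th partition, the input of unit $j+1$ equals an affine function $\ell$. Split that cell by the sets $\{\ell\in I\}$, where $I$ runs over the pieces of the activation of this unit. Each of these sets is an intersection of two half-spaces, so the claim follows by induction.

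Thus $f$ is affine on each cell of a partition into at most $r^N$ members of $\mathcal C_{2N}$. Since $\psi$ is monotone, $\{\psi>t\}$ is a half-space of $\R$. Therefore $\{h>t\}$ meets each cell in a member of $\mathcal C_{2N+1}$, and
\[
|Ph-Qh|=\left|\int_{-K}^{K}\bigl(P(h>t)-Q(h>t)\bigr)\,dt\right|\le 2Kr^ND_{2N+1}(P,Q).\qedhere
\]
\end{proof}

\subsection{Counting polyhedra}

\begin{lemma}\label{count}
If $S\subset\R^q$ has at most $M$ points, there are at most $(2M+1)^{k(q+1)}$ distinct sets $S\cap C$ with $C\in\mathcal C_k$.
\end{lemma}

\begin{proof}
It suffices to treat $k=1$. Identify affine functions with their coefficient vectors in $\R^{q+1}$, and let $T$ be the intersection of $S$ with a half-space. As $S$ is finite, shifting and rescaling the defining function gives a solution of
\[
\ell(x)\ge1\quad(x\in T),\qquad \ell(x)\le0\quad(x\in S\setminus T).
\]
Let $\ell_T$ be a solution of least norm. The constraints that hold with equality at $\ell_T$, read as equations, define an affine subspace $A\subset\R^{q+1}$. All points of $A$ near $\ell_T$ are solutions. So $\ell_T$ is a local minimizer of $\|\ell\|^2$ on $A$, and by strict convexity it is the unique global one. Hence $A$ determines $\ell_T$, and with it $T=S\cap\{\ell_T>0\}$. But $A$ is defined by at most $q+1$ of the equations $\ell(x)=0$, $\ell(x)=1$, $x\in S$. This leaves at most $(2M+1)^{q+1}$ possibilities.
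\end{proof}

\subsection{Symmetrization and convergence rates}

\begin{theorem}\label{disc}
Let $Y_1,Y_2,\dots$ be i.i.d.\ with law $P$ on $\R^q$, let $P_n$ be the empirical distribution of $Y_1,\dots,Y_n$, and put $v=k(q+1)$. For all $t>0$,
\begin{equation}\label{tail}
\Pr\{D_k(P_n,P)>t\}\le 2(4n+1)^{v}e^{-nt^2/2}.
\end{equation}
Consequently, almost surely $D_k(P_n,P)\le t_n:=\sqrt{(2v+4)\log n/n}$ for all large $n$.
\end{theorem}

\begin{proof}
The indicator of a half-space is a pointwise limit of indicators of half-spaces with rational coefficients: approximate the coefficients of $\ell-1/j$ (open case) or $\ell+1/j$ (closed case) to within $1/j^2$. So the suprema below may be taken over a fixed countable subfamily of $\mathcal C_k$, and they are measurable.

Let $(Y_i')$ be an independent copy of $(Y_i)$, and let $(\tau_i)$ be independent uniform signs, independent of both sequences. Put $\xi_i(C)=1_C(Y_i)-1_C(Y_i')$. Then
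\[
\E e^{tnD_k(P_n,P)}\le\E\sup_{C\in\mathcal C_k}\exp\Bigl(t\Bigl|\sum_{i=1}^n\xi_i(C)\Bigr|\Bigr)
=\E\sup_{C\in\mathcal C_k}\exp\Bigl(t\Bigl|\sum_{i=1}^n\tau_i\xi_i(C)\Bigr|\Bigr).
\]
The inequality is Jensen's, since $P(C)=\E1_C(Y_i')$. The equality holds because exchanging $Y_i$ and $Y_i'$ preserves the joint law and changes the sign of $\xi_i$.

Condition on the $2n$ sample points. By Lemma \ref{count}, the vector $(\xi_i(C))_{i\le n}\in[-1,1]^n$ takes at most $(4n+1)^v$ values. For each value $\xi$, the expectation over the signs is at most $2\prod_i\cosh(t\xi_i)\le2e^{nt^2/2}$. Bounding the supremum by the sum over these values gives
\[
\E e^{tnD_k(P_n,P)}\le2(4n+1)^ve^{nt^2/2},
\]
and \eqref{tail} follows from the Markov inequality. At $t=t_n$ the right side of \eqref{tail} is at most $2\cdot5^vn^{-2}$, so the Borel--Cantelli lemma gives the last assertion.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
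Let $r$ bound the number of pieces of the activations. Apply Lemma \ref{level} to the network $f_w\circ g_\theta$ with $\psi(y)=\phi(1-y)$, and to $f_w$ with $\psi=\phi$. The bounds do not depend on $(\theta,w)$, so Lemma \ref{reduce} gives
\begin{equation}\label{det}
\mathcal E_{m,n}\le\Delta_m+\Delta_n'\le2Kr^N\bigl(D_{2N+1}(\hat\mu_m,\mu)+D_{2N+1}(\hat\nu_n,\nu)\bigr).
\end{equation}
Theorem \ref{disc}, applied to each sample, yields \eqref{rate}.
\end{proof}

\section{Extension to other errors and activation functions}\label{exten}

Nothing in this section is needed for Theorem \ref{main}. We first recover the four corollaries of Hasan and Sang (2023), and then examine the assumption on the activations.

\subsection{Error for trained generators}

Lemma \ref{reduce} and \eqref{det} already give the rate \eqref{rate} for the difference of the two objective functions, uniformly in $\theta$. This is the error of Arora et al.\ (2017). The errors of Ji et al.\ (2021), Zhang et al.\ (2018) and Liang (2017) concern the excess
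\[
R(\theta)=\dF(g_\theta^\mu,\nu)-\inf_{\theta'\in\Theta}\dF(g_{\theta'}^\mu,\nu).
\]

\begin{corollary}
Assume the hypotheses of Theorem \ref{main}, and let $\epsilon\ge0$. If $\tilde\theta$ minimizes $\dF(g_\theta^{\hat\mu_m},\hat\nu_n)$ to within $\epsilon$, then
\[
R(\tilde\theta)\le\epsilon+\rate{m}+\rate{n}.
\]
If $\hat\theta$ is measurable and minimizes $\dF(g_\theta^{\mu},\hat\nu_n)$ to within $\epsilon$, then
\[
R(\hat\theta)\le\epsilon+\rate{n},\qquad \E R(\hat\theta)\le\epsilon+O\left(\sqrt{\frac{\log n}{n}}\right).
\]
\end{corollary}

\begin{proof}
If two functions differ everywhere by at most $\Delta$, an $\epsilon$-minimizer of one is an $(\epsilon+2\Delta)$-minimizer of the other. Hence $R(\tilde\theta)\le\epsilon+2\Delta_m+2\Delta_n'$ and $R(\hat\theta)\le\epsilon+2\Delta_n'$. Lemma \ref{level} and Theorem \ref{disc} give the almost sure bounds. Since a discrepancy is at most $1$, \eqref{tail} also gives $\E D_{2N+1}(\hat\nu_n,\nu)\le t_n+O(n^{-2})$, which proves the bound in expectation.
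\end{proof}

\subsection{Error for Lipschitz activation functions}

For a general monotone $\phi$, the Lipschitz property of the activations is not enough. The following example adapts the well-known fact that the signs of the functions $x\mapsto\sin(Tx)$ form a class of infinite VC dimension (see Vapnik 1995).

\begin{proposition}\label{counter}
There are networks \eqref{F} and \eqref{G} with Lipschitz activations, bounded $X$ and $Z$, and a continuous strictly increasing $\phi$, such that almost surely $\mathcal E_{m,n}\ge1/\log(n+1)$ for all $m$ and all large $n$. In particular \eqref{rate} fails.
\end{proposition}

\begin{proof}
Let $\sigma(y)=y^2\sin(1/y)$, with $\sigma(0)=0$. This function is odd and $|\sigma'|\le3$. Take $f_w(x)=w_2\sigma(w_1x)$ and $g_\theta(z)=\theta z$, with scalar weights in $[-1,1]$. Let $Z=0$ and let $X$ be uniform on $[-1,1]$. For any odd strictly increasing $\phi$, the generator term in \eqref{obj} is the constant $\phi(1)>0$, and $\E\phi(f_w(X))=0$ for every $w$. Therefore
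\[
\mathcal E_{m,n}\ge\sup_w\frac1n\sum_{i=1}^n\phi(f_w(X_i))\ge\phi(\eta_n),
\qquad\text{where }\eta_n=\max_{|a|\le1}\min_{i\le n}\sigma(aX_i).
\]
Kronecker's theorem states that $\{(Tb_1,\dots,Tb_n):T\ge1\}$ is dense modulo $2\pi$ whenever $b_1,\dots,b_n$ are linearly independent over $\mathbb Q$. The numbers $b_i=1/X_i$ have this property almost surely, because they have a joint density. So some $T\ge1$ makes every $\sin(T/X_i)$ positive, and the choice $a=1/T$ shows that $\eta_n>0$ almost surely.

The variable $\eta_n$ does not depend on $\phi$. Choose constants $\delta_n$ strictly decreasing to $0$ with $\Pr\{\eta_n<\delta_n\}\le n^{-2}$. By linear interpolation, there is an odd, continuous, strictly increasing $\phi$ with $\phi(\delta_n)=1/\log(n+1)$ for all $n$. The Borel--Cantelli lemma gives $\eta_n\ge\delta_n$ for all large $n$, almost surely.
\end{proof}

The obstruction disappears when $\phi$ is H\"older continuous. In that case the discretization argument of Arora et al.\ (2017) applies.

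\begin{proposition}\label{holder}
Theorem \ref{main} holds for arbitrary Lipschitz activations if, for some $\alpha\in(0,1]$, the function $\phi$ is $\alpha$-H\"older on bounded intervals.
\end{proposition}

\begin{proof}
Write $h_u=\phi(1-f_w\circ g_\theta)$, where $u=(\theta,w)$ lies in a compact subset of some $\R^b$. The networks are compositions of maps that are Lipschitz on bounded sets. So there is a constant $L$ with $|h_u(z)-h_{u'}(z)|\le L\|u-u'\|^\alpha$ for $\|z\|\le B_Z$. Take an $m^{-1/\alpha}$-net $U_m$ of the parameter set with $O(m^{b/\alpha})$ points. Then
\[
\Delta_m\le\frac{2L}{m}+\max_{u\in U_m}|\hat\mu_mh_u-\mu h_u|.
\]
By the inequality of Hoeffding (1963), each term of the maximum exceeds $t$ with probability at most $2e^{-mt^2/(2K^2)}$. For $t^2=2K^2(b/\alpha+2)\log m/m$, the maximum thus exceeds $t$ with probability $O(m^{-2})$. The Borel--Cantelli lemma gives $\Delta_m=O_{a.s.}(\sqrt{\log m/m})$. The same argument bounds $\Delta_n'$, and Lemma \ref{reduce}, which does not use piecewise linearity, completes the proof.
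\end{proof}

\begin{remark}
Proposition \ref{holder} covers smooth activations such as the sigmoid and $\tanh$, with $\phi(x)=x$ or with a logarithmic $\phi$ whose arguments stay away from the singularity. Its method cannot prove Theorem \ref{main}, since it uses only the Lipschitz property of the networks, which the example of Proposition \ref{counter} shares.
\end{remark}

\section{Conclusion}\label{conc}

The almost sure rate of Hasan and Sang follows from the deterministic inequality \eqref{det} and an elementary estimate for polyhedra. The bounds on the weights and inputs serve only to produce the constant $K$, so for bounded $\phi$ they can all be omitted. Bias terms can be added to the networks with no change in the argument.

The price of this simplicity is the factor $r^N$. It has no effect on Theorem \ref{main}, in which the architecture is fixed and the constants are unspecified. For networks that grow with the sample size, the VC-dimension bound of Bartlett et al.\ (2019) gives a much better dependence on the architecture. We do not know whether an equally elementary argument can match that dependence.

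\end{document}
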